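# A Critical Lipschitz Constant for Density Estimation from Continuous Markov Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

The joint density of $d$ consecutive symbols of a stationary Markov source of order $d-1$ on $[0,1]$ is to be estimated from one trajectory of length $n$, under Kullback-Leibler loss. The density is $c$-Lipschitz for the Euclidean norm. It may vanish, and no mixing condition is imposed. Yu (1992) gave a minimax lower bound of order $n^{-2/(d+2)}$ and conjectured that it is optimal. We identify a critical constant $\gamma_d$, with $\gamma_2=3$ and $\gamma_d\sim\sqrt{3/d}$, such that the minimax risk tends to zero if and only if $c\le\gamma_d$. The same condition decides whether the ergodic sources in the class admit a universal rate. For $d=\lceil\log n\rceil$ and fixed $c\le1$, Yu's bound $(\log n)^{-5}$ is improved to a constant, which is shown to be $e^{-\pi^2/(2c^2)}$ up to constants and powers of $c$. As $c\to\infty$, the minimax risk is asymptotic to $\frac d{d+1}\log c$, whatever the sample size.

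*Key Words and Phrases:* density estimation, Markov source, minimax, ergodicity, concentration of measure.

*AMS subject classifications.* Primary 62G07, 62M05; secondary 60J05.

## 1. Introduction

A symmetric density $f$ on the unit square generates a stationary Markov source, in which a symbol $x$ is followed by a symbol with density proportional to $f(x,\cdot)$. Take for instance $f(x,y)=3\min(x,y)$. Squeezing this density into $[\delta,1]^2$ raises its Lipschitz constant only slightly above 3, and frees the corner $[0,\delta]^2$ for a small pyramid. A trajectory that starts in the large square never visits the corner, so it cannot reveal whether the pyramid is there. We ask how large a Lipschitz constant is needed to hide mass from a trajectory, and how much error this causes.

Let $\mathcal M_d(c)$ be the class of $c$-Lipschitz densities on $[0,1]^d$ that arise as the law of $d$ consecutive symbols of a stationary Markov source of order $d-1$. Write $D(f\|q)=\int f\log(f/q)$, with natural logarithms.

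**Definition**

The **risk** of a density estimator $\hat f_n$ based on $X_1,\dots,X_n$ is $r_n(f)=E_fD(f\|\hat f_n)$. The **minimax risk** is
$$R_n(d,c)=\inf_{\hat f_n}\ \sup_{f\in\mathcal M_d(c)}r_n(f).$$
A positive sequence $\rho_n\to0$ is a **universal rate** for a class if some estimator has $r_n(f)=O(\rho_n)$ for each $f$ in the class, with a constant that may depend on $f$.

Yu (1992) introduced $\mathcal M_d(c)$ and used a hypercube of perturbed uniform densities to bound both the coding redundancy and $R_n$ from below. For $R_n$ she obtained the order $n^{-2/(d+2)}$, which she expected a histogram to attain. With $d=\log n$ her bounds are $(\log n)^{-5}$ for fixed $c$, and a constant for $c=(\log n)^{5/2}$. Her aim was to relate two known causes for the absence of a universal rate: rough densities, as in Devroye (1983), and unbounded memory, as in Shields (1993).

Later work on stationary densities usually assumes mixing. Lacour (2008), for example, obtains the iid rates in $L^2$ for the density of two consecutive symbols under minorization and geometric ergodicity. Mixing can be dispensed with when the loss is measured along the observed path, as in Sart (2014) and Han, Jana and Wu (2021). On the negative side, no density estimator is consistent for all ergodic processes (Adams and Nobel, 1998), and rarely visited states are a familiar source of lower bounds for finite chains (Wolfer and Kontorovich, 2021). The closest result we know that derives mixing from smoothness is a sufficient condition of Longla (2014) for first order chains with uniform marginals.

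In this paper we prove three results on $R_n$.

(a) For fixed $d$, $R_n(d,c)\to0$ if and only if $c\le\gamma_d$, where $\gamma_d$ is the value of the extremal problem (2.5). Above $\gamma_d$, even the ergodic sources have no universal rate. Thus neither rough densities nor long memory is needed: first order sources with any Lipschitz bound above 3 suffice.

(b) For $d=\lceil\log n\rceil$, fixed $c\le1$ and large $n$, the risk lies between constant multiples of $c^3e^{-\pi^2/(2c^2)}$ and $c^{-3}e^{-\pi^2/(2c^2)}$.

(c) As $c\to\infty$, $R_n(d,c)\sim\frac d{d+1}\log c$ uniformly in $n$ and $d$. The uniform density attains this without using the data.

Section 2 constructs the sources, Section 3 derives the bounds, and Section 4 discusses their scope. The lemmas are proved in the appendix.

## 2. The Lipschitz Markov Class and Its Two-Component Subclass

Let $J=[0,1]$, $d\ge2$ and $k=d-1$. We write $|x|$ for the Euclidean norm, $|A|$ for Lebesgue measure, and $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$. The letter $K$ denotes absolute constants and $C$ denotes constants depending only on $d$. Both may change from line to line. The variable $\zeta$ is standard normal, with distribution function $\Phi$.

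For $x\in J^d$ put $x'=(x_1,\dots,x_k)$ and $x''=(x_2,\dots,x_d)$. A function or measure $F$ on $J^d$ is **balanced** if its marginals in $x'$ and in $x''$ agree, and $\bar F$ denotes the common marginal. Symmetric functions are balanced. The class $\mathcal M_d(c)$ consists of the balanced $c$-Lipschitz probability densities. It is convex, and compact in the uniform norm.

For $f\in\mathcal M_d(c)$ put $g=\bar f$, $W_t=(X_{t+1},\dots,X_{t+k})$ and $Y_t=(X_{t+1},\dots,X_{t+d})$. Given $W_t=w$, the next symbol has density $f(w,\cdot)/g(w)$, which we take to be uniform if $g(w)=0$. Thus $(W_t)$ is a Markov chain. Its kernel is denoted by $P$, and its stationary law $\nu$ has density $g$. By continuity, $f(x)>0$ implies $g(x')>0$ and $g(x'')>0$.

Suppose $f_j\to f$ uniformly. Path densities are products of ratios $f_j/g_j$, so they converge wherever the limit is positive. By Scheffé's theorem the law of $(X_1,\dots,X_n)$ converges in total variation, and
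$$\|P_j^k(w_j,\cdot)-P^k(w,\cdot)\|\to0\quad\text{if } w_j\to w\text{ and } g(w)>0.\tag{2.1}$$
By Fatou's lemma, the risk $r_n$ of any estimator is lower semicontinuous in $f$.

We use three standard facts about a unit cube of any dimension. Let $u$ be $c$-Lipschitz, with coefficients $\hat u_j$ in the orthonormal cosine basis, and let $t\ge0$. Then
$$\sum_j\pi^2|j|^2\hat u_j^2\le c^2,\tag{2.2}$$
$$\Big|\Big\{u\ge\int u+t\Big\}\Big|\le e^{-\pi^2t^2/(2c^2)},\tag{2.3}$$
$$|\{\operatorname{dist}(\cdot,A)\le t\}|\ge\Phi\big(\Phi^{-1}(|A|)+\sqrt{2\pi}\,t\big).\tag{2.4}$$
The first follows from Parseval's identity. The second follows from the sharp logarithmic Sobolev inequality on $J$ (Bakry, Gentil and Ledoux, 2014, Chapter 5). The third is Gaussian isoperimetry transported by $\Phi$ (Ledoux, 2001, Chapter 2).

**Lemma 1** If $f\in\mathcal M_d(c)$ is not ergodic, then $f=F_1+F_2$, where $F_1,F_2$ are nonnegative, nonzero, balanced and $c$-Lipschitz, and $\bar F_1\bar F_2\equiv0$. In particular, $f$ is ergodic whenever $\{g>0\}$ is connected.

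**Lemma 2** Let $f$ and $B$ be balanced continuous densities with $\bar f\bar B\equiv0$. For every estimator, every $n$ and $0<p<1$,
$$\max\{r_n(f),\ r_n((1-p)f+pB)\}\ge p(1-p)/4 .$$

A sum of nonnegative $c$-Lipschitz functions that are positive on disjoint sets equals their maximum, and so is $c$-Lipschitz. The task is therefore to make room for $B$ as cheaply as possible. We do this in three steps.

**1. The critical density**

Define
$$\gamma_d=\min\{c:\ \text{some } f\in\mathcal M_d(c)\text{ has } \bar f(0,\dots,0)=0\}.\tag{2.5}$$
By compactness the minimum is attained, say by $f_*$. Let $b_k=\int_{J^k}|w|\,dw$. Then
$$1/b_k\le\gamma_d\le(1+1/d)/b_k.\tag{2.6}$$
The left inequality holds because $f_*(x)\le\gamma_d\min(|x'|,|x''|)$. For the right one, normalize the distance from $x$ to the union of the coordinate axes. This function is symmetric, and conditioning on the largest coordinate shows that its integral is $b_kd/(d+1)$.

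Hence $\gamma_d\sim\sqrt{3/d}$. For $d=2$, the bound $f_*\le\gamma_2\min(x_1,x_2)$ and (2.6) give $\gamma_2=3$.

**2. A balanced correction**

For $\psi:J\to[-0.4,1]$ with $\int\psi=0$, put
$$U_\psi(x)=1-\big\{1-(1-\psi(x_1))(1-\psi(x_d))\big\}\prod_{1<i<d}\psi(x_i).\tag{2.7}$$
The expression in braces lies in $[-0.96,1]$, so $U_\psi\ge0$. Both marginals equal $1-\prod_i\psi(w_i)$, so $U_\psi$ is a balanced density. If $\psi$ is $L$-Lipschitz, the first and last partial derivatives are bounded by $1.4L$ and the others by $L$. Thus $U_\psi$ is $L\sqrt{d+2}$-Lipschitz.

**3. Opening a hole at the corner**

We stretch the zero of $\bar f_*$ into a cube, acting on one coordinate at a time so as to preserve balance. A small multiple of $U_\psi$ then restores positivity. Let
$$T_\delta=\{x:x'\in[0,\delta]^k\}\cup\{x:x''\in[0,\delta]^k\}.$$

**Lemma 3** For $0<\delta\le0.1$ there is $f_\delta\in\mathcal M_d(\gamma_d+C\delta)$ whose zero set is exactly $T_\delta$. The zero set of $\bar f_\delta$ is then $[0,\delta]^k$.

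## 3. Minimax Bounds on the Estimation Error

### Fixed order

The **pyramid** on an open cube is the distance to its complement in Euclidean space. Let $c>\gamma_d$ and $\delta=\min\{0.1,(c-\gamma_d)/C\}$, with $C$ from Lemma 3. The pyramid on $(0,\delta)^d$, multiplied by $\gamma_d\le3$, has mass $p=\gamma_d\delta^{d+1}/(2d+2)<1/2$. Lemma 2 with $f=f_\delta$ gives $R_n(d,c)\ge p/8$ for every $n$.

Next fix an estimator and a positive sequence $\rho_n\to0$. Choose $\delta_0\le0.1$ with $\gamma_d+C\delta_0<c$, and put $\delta_j=2^{-j}\delta_0$. Starting from $h_0=f_{\delta_0}$, we construct balanced densities $h_j$ with zero set $T_{\delta_j}$ and Lipschitz constant less than $c$.

Given $h_j$, let $B$ be the normalized pyramid on $(\delta_{j+1},\delta_j)^d$. Take $p>0$ so small that $(1-p)h_j+pB$ has Lipschitz constant less than $c$. Then take $n_j>n_{j-1}$ with $j\rho_{n_j}<p(1-p)/4$. By Lemma 2, either $h_j$ or $(1-p)h_j+pB$ belongs to the relatively open set
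$$O_j=\{f\in\mathcal M_d(c):r_{n_j}(f)>j\rho_{n_j}\}.$$
Mix this density with a small multiple of $f_{\delta_{j+1}}$ to obtain $h_{j+1}\in O_j$.

At each stage $\sup|h_{j+1}-h_j|$ can be made as small as we wish. We may therefore arrange that $h_j$ converges to some $f\in\bigcap_jO_j$, with $\bar f\ge\bar h_j/2$ on the compact set $\{\max_iw_i\ge2\delta_j\}$ for each $j$. Then $\bar f$ is positive except at the origin, so $f$ is ergodic by Lemma 1. Also $r_{n_j}(f)/\rho_{n_j}\to\infty$.

For the converse we must exclude every way of hiding mass, including large components and sets that are only nearly invariant. The next lemmas do this.

**Lemma 4** Every source in $\mathcal M_d(\gamma_d)$ is ergodic.

**Lemma 5** Suppose $c<\gamma_d$, or $d=2$ and $c=3$. There is $\phi>0$ such that, for all $f\in\mathcal M_d(c)$ and all $A$ with $\nu(A)\le1/2$,
$$\Pr(W_0\in A,\ W_1\notin A)\ge\phi\,\nu(A).\tag{3.1}$$

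**Lemma 6** Divide $J^d$ into $M=h^{-d}$ cubes $Q$ of side $h$. Let $S_Q$ count those of the $N=n-k$ observed $d$-tuples that lie in $Q$. Under (3.1), the histogram with cell masses $(S_Q+1)/(N+M)$ satisfies
$$r_n(f)\le c\sqrt d\,h+K_\phi M/N,$$
where $K_\phi$ depends only on $\phi$.

Taking $h$ of order $n^{-1/(d+1)}$ gives a risk of the same order.

To treat $c=\gamma_d$ for general $d$, we first convert total variation error into Kullback-Leibler error. For densities $f,q$ and $0<\epsilon\le1/2$,
$$D\big(f\,\|\,(1-\epsilon)q+\epsilon\big)\le3\epsilon+\|f-q\|\log\Big(\epsilon^{-2}\int f^2\Big).\tag{3.2}$$
Indeed, write $f=\min(f,q)+u$ and $t=\int u=\|f-q\|$. The log-sum and Jensen inequalities bound the left side by $2\epsilon+t\log(\int u^2/(t\epsilon))$, and $t\log(\epsilon/t)\le\epsilon$.

For a fixed cell, $E_f|S_Q/N-\int_Qf|$ is continuous in $f$ and nonincreasing along $N=2^j$. On $\mathcal M_d(\gamma_d)$ it tends to zero by Lemma 4, and the convergence is uniform by Dini's theorem. Apply (3.2) to the ordinary histogram and let $N\to\infty$, then $h\to0$, then $\epsilon\to0$. Since $R_n$ is nonincreasing in $n$, we get $R_n(d,\gamma_d)\to0$. This proves

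**Theorem 1** Fix $d\ge2$.

(i) If $c\le\gamma_d$, then $R_n(d,c)\to0$. If $c<\gamma_d$, or if $d=2$ and $c=3$, a histogram gives $R_n(d,c)=O(n^{-1/(d+1)})$.

(ii) There is $a_d>0$ such that, for all $c>\gamma_d$ and all $n$,
$$R_n(d,c)\ge a_d\min(1,c-\gamma_d)^{d+1}.$$

(iii) If $c>\gamma_d$, then for every estimator and every positive sequence $\rho_n\to0$ there is an ergodic $f\in\mathcal M_d(c)$ with $\limsup_nr_n(f)/\rho_n=\infty$. □

Remark: $R_n$ is unchanged if the class is restricted to strictly positive densities, all of which give $\varphi$-mixing sources. This follows from the lower semicontinuity of $r_n$ along $(1-\epsilon)f+\epsilon\to f$. Hence none of our minimax lower bounds depends on admitting nonergodic sources.

### Growing order

Fix $0<c\le1$, put $\theta=e^{-\pi^2/(2c^2)}$, and let $d\to\infty$. We cut the cube along a level set of
$$\xi(x)=\pi^{-1}\sqrt{2/d}\,\sum_i\cos(\pi x_i).$$
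For uniform $x$, $\xi$ converges in law to $\zeta/\pi$, and $|\nabla\xi|\to1$ in probability. Also $|\nabla\xi|\le\sqrt2$ everywhere, and changing one coordinate changes $\xi$ by at most $d^{-1/2}$.

Let $u(x)$ be the distance from $x$ to $\{\xi\ge1/c\}$. Taylor's formula gives
$$(1/c-\xi)_+\le|\nabla\xi|\,u+3d^{-1/2}u^2 .$$
Hence $\liminf|\{u>s\}|\ge\Pr(1/c-\zeta/\pi>s)$ for each $s>0$. By Fatou's lemma,
$$\liminf\int u\ge E(1/c-\zeta/\pi)_+>1/c .$$
So $f=u/\int u$ belongs to $\mathcal M_d(c)$ for large $d$.

Define a number $p$ and a density $B$ by
$$pB=2^{-1/2}c\,(\xi-1/c-d^{-1/2})_+ .$$
This function is symmetric and $c$-Lipschitz. A change in one coordinate cannot lead from $\{f>0\}$ to $\{B>0\}$, so $\bar f\bar B\equiv0$. Lemma 2 applies, with
$$p\to\frac c{\pi\sqrt2}E(\zeta-\pi/c)_+\in[K^{-1}c^3\theta,\ 1/2).$$

The upper bound rests on an estimate of the mixing coefficient
$$\beta_m=\int\|P^m(w,\cdot)-\nu\|\,g(w)\,dw .$$

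**Lemma 7** Let $0<c\le1$, and let $\ell$ be an integer with $2^{-\ell}\le c\theta$. For every $d$, every $f\in\mathcal M_d(c)$ and every $m\ge d^264^\ell$,
$$\beta_m\le K(1+d/\ell)\,\theta/c .$$

Suppose $d\le A\log n$, and take $\ell=\lfloor(\log_2n)/12\rfloor$ and $m=d^264^\ell\le d^2\sqrt n$. For large $n$ we have $\beta_m\le K(1+A)\theta/c$, and the sample contains $N\ge n^{1/3}$ of the tuples $Y_0,Y_{m+1},Y_{2(m+1)},\dots$ The conditional law of each of these, given the earlier ones, is within $\beta_m$ of $f$ in expected total variation.

By (2.2), $\int f^2\le2$, and $f$ is within $\theta/4$ in $L^2$ of its projection on the cosines with $|j|\le4/\theta$. There are at most $(d+1)^{16/\theta^2}$ such cosines. A volume argument gives a $\theta$-net $q_1,\dots,q_M$ of $\mathcal M_d(c)$ in total variation, with $\log M$ polynomial in $d$. This is the usual low degree approximation; cf. Bizeul and Klartag (2025).

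Let $\Delta$ be the largest difference between the empirical measure of the $N$ tuples and $f$ on the sets $\{q_i>q_j\}$. The Azuma-Hoeffding inequality gives
$$E\Delta\le\beta_m+\sqrt{2\log(2M^2)/N}=\beta_m+o(1).$$
Let $\hat q$ be the net point closest to the empirical measure on these sets. It satisfies $\|\hat q-f\|\le3\theta+2\Delta$ (Yatracos, 1985; Devroye and Lugosi, 2001, Chapter 6). Applying (3.2) with $\epsilon=\theta$, we obtain

**Theorem 2** Fix $0<c\le1$ and let $d_n\to\infty$. Then
$$\liminf_nR_n(d_n,c)\ge K^{-1}c^3e^{-\pi^2/(2c^2)}.$$
If in addition $d_n\le A\log n$ for a constant $A$, then
$$\limsup_nR_n(d_n,c)\le K(1+A)\,c^{-3}e^{-\pi^2/(2c^2)}.\qquad\square$$

### Growing Lipschitz constant

Now let $c\to\infty$. By passing to subsequences, it is enough to consider fixed $d$ and $d\to\infty$.

For the upper bound, use the uniform density as the estimator. Its risk is at most $\log\int f^2$. For fixed $d$, the Lipschitz condition gives $\sup f\le Cc^{d/(d+1)}$. For any $d$, (2.4) shows that a set with $|A|\le1/2$ has boundary measure at least $2|A|$. The coarea formula, applied to $\{f^2>t\}$ for $t\ge4$, then gives
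$$2\int(f^2-4)_+\le\int|\nabla f^2|\le2c,$$
so $\int f^2\le4+c$.

For the lower bound, fix integers $L$ and $s$. We need a symmetric map $\Psi:J^d\to\mathbb R^s$ with bounded Lipschitz constant, and $L$ fixed disjoint cubes of equal size in $\mathbb R^s$, with two properties:

- For uniform $x$, the density of $\Psi(x)$ is bounded below on the cubes.
- Two points that differ in only one coordinate are never mapped into different cubes.

For fixed $d$, take $s=d$ and let $\Psi$ be the order statistic. Place the $i$th cube inside $\{(i-1)/L<y_1<\dots<y_d<i/L\}$.

For $d\to\infty$, take any $s$, any $L$ separated unit cubes, and
$$\Psi_j(x)=\sqrt{2/d}\,\sum_i\cos(\pi jx_i),\qquad j\le s.$$
The second property holds for large $d$. For the first, we use the local limit theorem: standardized sums of iid vectors have densities converging uniformly to the normal density, provided some power of the characteristic function is integrable (Bhattacharya and Ranga Rao, 1976, Theorem 19.1). Here a nonzero combination of the $s$ cosines has, at every point, a nonzero derivative of order between 1 and $2s$. By compactness and van der Corput's lemma, the characteristic function is $O(|t|^{-1/(2s)})$, as required.

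In each cube place $M\asymp\epsilon^{-s}$ disjoint subcubes of side $\epsilon$. Compose their pyramids with $\Psi$ and normalize. This gives symmetric densities $B_{ij}$, $i\le L$, $j\le M$, which are positive on disjoint sets and have Lipschitz constant $O(\epsilon^{-s-1})$. They lie in $\mathcal M_d(c)$ for a suitable $\epsilon\asymp c^{-1/(s+1)}$.

Draw $j_1,\dots,j_L$ independently and uniformly, and let $f=L^{-1}\sum_iB_{ij_i}$. By the second property the $L$ marginals are positive on disjoint sets, so the whole trajectory comes from one component. Even if that component is revealed, the other $L-1$ indices remain uniform. The Bayes estimator is then the posterior mean, and its risk is
$$(1-1/L)\log M=(1-1/L)\,\frac s{s+1}\log c-O(1).$$
Since $L$ is arbitrary, and so is $s$ when $d\to\infty$, we have

**Theorem 3** As $c\to\infty$, uniformly in $n$ and in $d\ge2$,
$$R_n(d,c)=\Big(\frac d{d+1}+o(1)\Big)\log c .$$
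The estimator $\hat f_n\equiv1$ attains this value. □

In particular, the density estimation bounds in Yu's two corollaries can be replaced by the following.

**Corollary** Let $d_n=\lceil\log n\rceil$. For every fixed $c>0$, $R_n(d_n,c)$ is bounded away from zero for large $n$. For $c_n=(\log n)^{5/2}$, $R_n(d_n,c_n)\sim\frac52\log\log n$. □

## 4. Discussion

Yu asked how much dependence a larger Lipschitz constant permits. For the full class, the $\beta$-mixing coefficient gives an answer. For fixed $c\le1$ and large $d$, Lemma 7 and the example behind Theorem 2 show that the largest possible value of $\lim_m\beta_m$ lies between $K^{-1}c^3\theta$ and $K\theta/c$. As $c\to\infty$ it tends to 1, since a source with $L$ equal components has $\beta_m\ge1-1/L$. In particular, the $\varphi$-mixing asserted in Yu's discussion does not hold throughout $\mathcal M_d(c)$.

Our lower bounds concern density estimation. They do not transfer to redundancy, because a code need only describe the component that is observed. They also use densities that approach zero, which Yu's definition allows. They say nothing against her conjecture for a class with a fixed positive lower bound on $f$.

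Several points are not settled here. We do not claim that the rate in Theorem 1(i) is optimal. For $d\ge3$ we prove uniform consistency at $c=\gamma_d$ without an explicit rate, and we evaluate $\gamma_d$ only to within the factor $1+1/d$ in (2.6). The power of $c$ in Theorem 2 is left open, and so is its upper bound for orders much larger than $\log n$.

## Appendix

**Proof of Lemma 1:** There is a set $A$ with $0<\nu(A)<1$ and $P1_A=1_A$ $\nu$-almost everywhere. By (2.1), $P^k1_A$ is continuous on $\{g>0\}$. It equals $1_A$ almost everywhere there, so it takes only the values 0 and 1. Thus $\{g>0\}$ splits into two nonempty relatively open sets $A_1,A_2$.

For almost every $x$ with $f(x)>0$, and hence for every such $x$, the points $x'$ and $x''$ lie in the same $A_i$. So $F_i(x)=f(x)1_{A_i}(x')$ is balanced, with $\bar F_i=g1_{A_i}$. A segment from a point where $F_i>0$ to a point where $F_i=0$ contains a zero of $f$. Hence $F_i$ is $c$-Lipschitz. □

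**Proof of Lemma 2:** Put $f_p=(1-p)f+pB$. Since $\bar f\bar B\equiv0$, the source $f_p$ is the mixture of the sources $f$ and $B$ with weights $1-p$ and $p$. Let $H^2(f,q)=\int(\sqrt f-\sqrt q)^2$, which is at most $D(f\|q)$. The sum of the two risks is at least
$$(1-p)E_f\big[H^2(f,\hat f_n)+H^2(f_p,\hat f_n)\big]\ge(1-p)H^2(f,f_p)/2\ge(1-p)p/2.\quad\square$$

**Proof of Lemma 3:** Let $\tau(x)=(x-\delta)_+/(1-\delta)$. For a function $u$ on $J$ put
$$\Pi u(x)=u(\tau(x))+8\delta\,(x-1/2)_+\Big(\int u-u(0)\Big).$$
Then $\int\Pi u=\int u$, and $\Pi u=u(0)$ on $[0,\delta]$. Apply $\Pi$ to each coordinate of $f_*$. The result $F$ is balanced, has integral 1, and vanishes on $T_\delta$. Expanding the product of the operators gives
$$F(x)=f_*(\tau(x_1),\dots,\tau(x_d))+\delta e(x),$$
where $e$ is $C$-Lipschitz and vanishes on $T_\delta$ and on $[0,1/2]^d$.

Let $\psi$ equal 1 on $[0,\delta]$, equal $-0.4$ on $[4/7-\delta,1]$, and be linear in between. Then $\int\psi=0$, and $U_\psi$ is $C$-Lipschitz and vanishes on $T_\delta$. With $y_i=(x_i-\delta)_+$, we have $1-\psi(x_i)\ge y_i$ and $1-|\psi(x_i)|\ge0.6y_i$. Let $y_*=\max_{1<i<d}y_i$, with $y_*=0$ if $d=2$. By (2.7),
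$$U_\psi(x)\ge\max(0.6\,y_*,\ 0.04\,y_1y_d).$$
In particular $U_\psi>0$ off $T_\delta$. Outside $[0,1/2]^d$ some $y_i$ is at least $0.4$, so there
$$U_\psi(x)\ge0.016\max\{y_*,\min(y_1,y_d)\}\ge0.016\,k^{-1/2}\operatorname{dist}(x,T_\delta).$$
Hence $|e|\le C_0U_\psi$ everywhere, with $C_0$ depending only on $d$. The density
$$f_\delta=(F+2C_0\delta U_\psi)/(1+2C_0\delta)$$
has the required properties. □

For the remaining proofs, extend functions on a cube to be even and 2-periodic in each variable. This preserves Lipschitz constants. Let $\mu$ be a balanced probability measure, let $Z$ have law $\mu$, and let $\sigma_1,\dots,\sigma_d$ be independent fair signs, independent of $Z$. Define
$$(F*\mu)(x)=E\,F(Z_1+\sigma_1x_1,\dots,Z_d+\sigma_dx_d).$$

**Lemma A** If $F\ge0$ is balanced and $c$-Lipschitz, then so is $F*\mu$. It has the same integral as $F$, and its marginal at the origin is $\int\bar F\,d\bar\mu$.

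Proof: The Lipschitz bound is clear. For an even 2-periodic $u$ we have $E\int_0^1u(z+\sigma_1x)\,dx=\int_Ju$. So the two marginals at $w$ are $E\bar F(Z'+\sigma'w)$ and $E\bar F(Z''+\sigma''w)$, with coordinatewise products. These agree because $\mu$ is balanced. □

**Proof of Lemma 4:** First let $d=2$ and $f\in\mathcal M_2(3)$. For any $w$,
$$f(x,y)\le f(w,y)+f(x,w)+3\min(|x-w|,|y-w|).$$
Integration gives $1\le2g(w)+(1+|1-2w|^3)/2$. Therefore
$$g(w)\ge\tfrac12\min(w,1-w),\tag{A.1}$$
and Lemma 1 applies.

Now let $d\ge3$, and suppose $f\in\mathcal M_d(\gamma_d)$ is not ergodic. Divide the two functions of Lemma 1 by $\gamma_d$. This gives 1-Lipschitz functions $F_1,F_2$, with marginals $G_1,G_2$ and masses $m_1+m_2=1/\gamma_d$. Label them so that $A=\{G_2>0\}$ has measure $a=\Phi(-t)\le1/2$. We show that $a$ is small, and then trade $F_2$ for a larger mass, contradicting (2.5).

*The set $A$ is small.* The mean of $k$ squares is the average of its leave-one-out means. By concavity of the square root, $b_k/\sqrt k$ is therefore nondecreasing. Since $b_2=(\sqrt2+\log(1+\sqrt2))/3>0.765$, (2.6) gives $1/\gamma_d\ge\sqrt{k/(2\pi)}$.

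On the other hand, $G_1\le\operatorname{dist}(\cdot,A)$ and $G_2\le\operatorname{dist}(\cdot,J^k\setminus A)$. Integrating (2.4) for both sets gives
$$\sqrt k\le\sqrt{2\pi}\,(m_1+m_2)\le E|\zeta+t|=t+2E(\zeta-t)_+ .$$
The right side increases with $t\ge0$, and $2E(\zeta-1.2)_+<0.12$. As $k\ge2$, it follows first that $t>1.2$, and then that $t\ge\sqrt k-0.12\ge0.91\sqrt k$. Since $\sup_{t\ge0}t^2\Phi(-t)<0.17$,
$$a<0.21/k.\tag{A.2}$$

*The trade.* Let $\psi$ be the piecewise linear function through
$$(0,1),\quad(1.4/2.65,\,-0.4),\quad(2.25/2.65,\,-0.4),\quad(1,0),$$
extended by zero beyond 1. It is 2.65-Lipschitz and has integral zero. Put
$$\kappa=\frac1{2.65\sqrt{k(k+3)}}>\frac{0.23}k .$$
For $0<\delta\le\sqrt k$, let $\psi_\delta(x)=\psi(x\sqrt k/\delta)$ and $u_\delta=\kappa\delta\,U_{\psi_\delta}$. By Step 2 of Section 2, $u_\delta$ is nonnegative, balanced and 1-Lipschitz, with integral $\kappa\delta$ and $\bar u_\delta(0)=0$. It is constant on the set where $s(x):=\min(|x'|,|x''|)\ge\delta$.

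Let $Z$ have law $\mu=F_2/m_2$, and put $\delta=G_2(Z')$. Since $G_2$ has a zero, $0<\delta\le\sqrt k$. Define
$$F=F_1*\mu+E\,u_\delta .$$
This function is nonnegative and balanced. By Lemma A and $G_1G_2\equiv0$, it has $\bar F(0)=0$.

We claim that $F$ is 1-Lipschitz. Fix $x$ and suppose $s(x)=|x'|$; in the other case use $Z''$, which has the same law as $Z'$. If $\delta>s(x)$, then $G_2(Z'+\sigma'y')>0$ for $y$ near $x$, so $F_1(Z+\sigma y)=0$ for such $y$. Hence the slope of $F_1*\mu$ at $x$ is at most $\Pr(\delta\le s(x))$. The slope of $Eu_\delta$ at $x$ is at most $\Pr(\delta\ge s(x))$. For almost every $x$, the value $s(x)$ is not an atom of $\delta$, and these two bounds add up to 1. The claim follows.

By the Cauchy-Schwarz inequality and (A.2),
$$\int F=m_1+\frac\kappa{m_2}\int G_2^2\ge m_1+\frac\kappa a\,m_2>\frac1{\gamma_d}.$$
So $F/\int F$ contradicts (2.5). □

**Proof of Lemma 5:** Otherwise there are $f_j\to f$ in $\mathcal M_d(c)$ and sets $A_j$, with $0<\nu_j(A_j)\to a\le1/2$, such that
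$$\epsilon_j:=\Pr{}_j(W_1\notin A_j\mid W_0\in A_j)\to0 .$$
By stationarity,
$$\Pr{}_j(W_m\notin A_j\mid W_0\in A_j)\le m\epsilon_j.\tag{A.3}$$

Suppose $a>0$. Along a subsequence, $1_{A_j}$ converges weakly to some $\chi$ with $\int\chi g=a$. For $m\ge k$ the densities of $(W_0,W_m)$ converge in $L^1$, so (A.3) gives $E_f[\chi(W_0)(1-\chi(W_m))]=0$. But by Lemma 4 the averages of these numbers over $m$ tend to $a(1-a)>0$. Hence $a=0$.

Consider first $c<\gamma_d$. Let $\mu_j$ be the law of $Y_0$ given $W_0\in A_j$. The stationary flows into and out of $A_j$ are equal, so the two marginals of $\mu_j$ differ by at most $\epsilon_j$ in total variation. A subsequence therefore converges weakly to a balanced $\mu$. By Lemma A and (2.5), $\int g\,d\bar\mu>0$. Thus for some $\eta>0$ we have $\nu_j(g>\eta\mid A_j)>\eta$ for large $j$.

However, $\nu(A_j)\to0$, and $P^k(w,\cdot)\ll\nu$ when $g(w)>0$. By (2.1) and compactness,
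$$\sup_{g(w)\ge\eta}P_j^k(w,A_j)\to0 .$$
So the left side of (A.3) with $m=k$ is at least $\eta-o(1)$, a contradiction.

Finally let $d=2$ and $c=3$. Since $f$ is bounded and Lipschitz, $f(x,y)\le K\sqrt{g(x)}$. By (A.1), $\nu(A)\ge|A|^2/8$. Hence, throughout the class,
$$\Pr(W_0\in A,\ W_1\in A)\le K|A|^{3/2}\nu(A)^{1/2}\le K\nu(A)^{5/4}.$$
This is incompatible with $a=0$ and $\epsilon_j\to0$. □

**Proof of Lemma 6:** We work in real $L^2(\nu)$. Cheeger's inequality (Lawler and Sokal, 1988), applied to $(P+P^*)/2$, gives
$$\mathcal E(u):=\langle u,(I-P)u\rangle=\tfrac12E(u(W_0)-u(W_1))^2\ge\lambda\operatorname{Var}u,\qquad\lambda=\phi^2/8 .$$
On functions of mean zero, $(I-P)^{-1}$ therefore has norm at most $1/\lambda$, and the partial sums of $\sum_tP^t$ have norm at most $2/\lambda$.

Fix a cell $Q$ of probability $p$, and put $S=S_Q$ and $m=Np$. For $t\ge1$, the covariance of $1_Q(Y_0)$ and $1_Q(Y_t)$ is $\langle u_1,P^{t-1}u_0\rangle$, where $u_i(w)=E[1_Q(Y_0)-p\mid W_i=w]$ has squared norm at most $p$. Hence
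$$\operatorname{Var}S\le(1+4/\lambda)m.\tag{A.4}$$

For the lower tail, let $s=\lambda/2$ and $Tu(w)=E[(1-s1_Q(Y_0))u(W_1)\mid W_0=w]$. Using $ab\ge a^2/2-(a-b)^2/2$, and then $u^2\ge(Eu)^2/2-(u-Eu)^2$, we get
$$\langle u,(I-T)u\rangle\ge(1-s)\mathcal E(u)+\frac s2E[1_Q(Y_0)u(W_0)^2]\ge\frac{sp}4\langle u,u\rangle .$$
The numbers $\langle1,T^j1\rangle$ are nonincreasing in $j$, and a Poisson variable of mean $N/2$ is at most $N$ with probability at least $1/2$. Therefore
$$E(1-s)^S=\langle1,T^N1\rangle\le2\langle1,e^{-N(I-T)/2}1\rangle\le2e^{-sm/8}.$$
It follows that $\Pr(S<m/32)\le2e^{-sm/16}$.

For $m>1$,
$$m\log\frac m{S+1}\le m-S+\frac{32(m-S)^2}m+1\{S<m/32\}\,m\log m ,$$
and for $m\le1$ the left side is nonpositive. By (A.4) and the tail bound, its expectation is at most a constant depending on $\phi$.

Let $f_h$ be the cell average of $f$, and let $m_Q$ be the value of $m$ for the cell $Q$. Then
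$$D(f\|\hat f_n)=D(f\|f_h)+\log(1+M/N)+\frac1N\sum_Qm_Q\log\frac{m_Q}{S_Q+1}.$$
Finally, $D(f\|f_h)\le\int f(f-f_h)/f_h\le c\sqrt d\,h$. □

**Proof of Lemma 7:** We join two random points by a path on which $g$ is not small, and show that neighboring points on the path have overlapping futures. The use of overlap follows Lovász (1999), and the use of entropy increments follows Benjamini, Duminil-Copin, Kozma and Yadin (2015).

Put $\eta=c^2/4$. By (2.3),
$$|\{f\le2\eta\}|\le K\theta,\qquad|\{g\le2\eta\}|\le K\theta,\qquad\int g1_{\{g>3\}}\le K\theta.\tag{A.5}$$

(i) *The path.* Let $Z,V$ be independent and uniform on $[-1,1]^k$. Let $w_s\in J^k$ be obtained from $Z+sV$ by reducing modulo 2 into $[-1,1]^k$ and taking absolute values. For each $s$, $Z+sV$ is uniform modulo 2 and independent of $V$. Moreover, $w_0$ and $w_1$ are independent.

If $\min_{0\le s\le1}g(w_s)\le\eta$, then either $g(w_0)\le2\eta$ or
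$$\int_0^1|\nabla g(Z+sV)\cdot V|\,1\{g(w_s)\le2\eta\}\,ds\ge\eta .$$
The integral has mean at most $c\,|\{g\le2\eta\}|$. Hence
$$\Pr\big(\min_sg(w_s)\le\eta\big)\le K\theta/c.\tag{A.6}$$

(ii) *The step size.* Define $\omega(h)=\int\min(f,c^2h^2/f)$. For every $u>0$, $\sum_j2^j\min(u,c^24^{-j}/u)\le4c$. Treating $\{f\le\eta\}$ and $\{f>\eta\}$ separately,
$$\sum_{j>\ell}2^j\omega(2^{-j})\le4c\,|\{f\le\eta\}|+c^22^{-\ell}/\eta\le Kc\theta .$$
We may thus fix $h=2^{-j}$, with $\ell<j\le2\ell$, such that
$$\omega(h)/h\le Kc\theta/\ell.\tag{A.7}$$

For $0\le t<k$ let $V^t=(V_{t+1},\dots,V_k,0,\dots,0)\in\mathbb R^d$. We claim that
$$E\int_{J^d}\Big(\sqrt{f(x+hV^t)}-\sqrt{f(x)}\Big)^2dx\le9\omega(h).\tag{A.8}$$
By symmetry, $x$ may be taken uniform modulo 2. Write $\sqrt u=\alpha_1(u)+\alpha_2(u)$, where $\alpha_2(u)=\sqrt u\min(1,u/(ch))$. Since $\alpha_1\ge0$ and $\alpha_1(u)^2\le u1_{\{u<ch\}}$, the increment of $\alpha_1(f)$ has mean square at most $2\omega(h)$. Integrating along the segment, the increment of $\alpha_2(f)$ has mean square at most $c^2h^2\int\alpha_2'(f)^2\le\frac94\omega(h)$. This proves (A.8).

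(iii) *Overlap.* Run the source for $k$ steps from a point $w$ with $g(w)>0$. Let $p_t$ be the density of the next symbol after $t$ steps. Let $q_t$ be the same density when $w$ is replaced by $v$ and the $t$ new symbols are kept. Put
$$\Lambda(w,v)=E_w\sum_{t<k}H^2(p_t,q_t).$$
Let $\chi_t=\sqrt{q_t/p_t}-1$, evaluated at the next symbol. Its conditional mean is $-H^2(p_t,q_t)/2$, and its conditional second moment is at most $H^2(p_t,q_t)$. Hence
$$E\sum_t\chi_t^2\le\Lambda,\qquad E\Big|\sum_t\chi_t\Big|\le\Lambda/2+\sqrt\Lambda .$$
So the likelihood ratio $\prod_t(1+\chi_t)^2$ tends to 1 in probability as $\Lambda\to0$, uniformly in $k$. There is therefore an absolute $\epsilon_0>0$ such that $\Lambda(w,v)\le\epsilon_0$ implies $\|P^k(w,\cdot)-P^k(v,\cdot)\|\le1/2$.

Normalizing two nonzero vectors $a,b\in L^2$ leaves them at distance at most $2\|a-b\|_2/\|a\|_2$. With $\tilde W_t$ denoting the altered context, this gives
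$$H^2(p_t,q_t)\le\frac4{g(W_t)}\int\Big(\sqrt{f(W_t,y)}-\sqrt{f(\tilde W_t,y)}\Big)^2dy .$$
The bound is trivial if $g(\tilde W_t)=0$. When the starting point has density $g$, so does $W_t$, and the denominator cancels. By (A.8),
$$E\big[g(w_s)\Lambda(w_s,w_{s+h})\big]\le36k\,\omega(h).$$

Call the path *good* if $g>\eta$ along it and $\Lambda(w_s,w_{s+h})\le\epsilon_0$ for $s=0,h,\dots,1-h$. By Markov's inequality, (A.6) and (A.7),
$$\Pr(\text{not good})\le\frac{K\theta}c+\frac{36k\,\omega(h)}{h\epsilon_0\eta}\le K(1+d/\ell)\,\theta/c.\tag{A.9}$$

(iv) *The lag.* The mutual information $I_m=I(W_0;W_m)$ is nonincreasing in $m$, and $I_k\le k\int f\log f\le k$ by (2.2). So some $m\in\{k,2k,\dots,k^264^\ell\}$ has $I_m-I_{m+k}\le64^{-\ell}$. By stationarity and the Markov property,
$$I_m-I_{m+k}=E\,D\big(P^m(W_k,\cdot)\,\|\,P^{m+k}(W_0,\cdot)\big).$$
Put $e(w)=E_w\|P^m(W_k,\cdot)-P^{m+k}(w,\cdot)\|$. Pinsker's inequality gives $\int ge\le8^{-\ell}$.

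If $P^k(w,\cdot)$ and $P^k(v,\cdot)$ have a common part of mass at least $1/2$, then integrating the triangle inequality against it gives
$$\|P^{m+k}(w,\cdot)-P^{m+k}(v,\cdot)\|\le2e(w)+2e(v).$$
Let $\Gamma=\|P^{m+k}(w_0,\cdot)-P^{m+k}(w_1,\cdot)\|$. Summing over the at most $4^\ell$ steps of a good path,
$$E[\Gamma;\ \text{good}]\le4\cdot4^\ell\cdot8^{-\ell}/\eta\le K\theta/c .$$
Together with (A.5) and (A.9), this yields
$$\beta_{m+k}\le E[g(w_0)g(w_1)\Gamma]\le9E\Gamma+K\theta\le K(1+d/\ell)\,\theta/c .$$
Since $m+k\le d^264^\ell$ and the coefficients $\beta_m$ are nonincreasing, the lemma follows. □
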